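# Data Heterogeneity Makes Gaussian Mixtures Learnable in Polynomial Time, without Labels, Separation or a Central Server

Claude

*Autonomous unpublished manuscript*

**Summary.** Suppose that $M$ sites hold unlabeled data from the same $K$ Gaussian components in $\mathbb R^p$, in unknown site-specific proportions. Learning such a mixture from the pooled sample is believed to be intractable when $K$ is large. We prove that heterogeneity removes this barrier. If the matrix of proportions is well conditioned, a decentralized algorithm learns every site's density in time polynomial in $p$, $K$, $M$, the parameter bounds and the inverse accuracy. It allows unknown, unequal covariances and needs no labels, separation, minimum weight or initial value. Sites exchange only sample averages. The result extends to rank-deficient proportions, including fewer sites than components. The degree of the polynomial then depends only on a sparsity index, which is at most the rank deficiency plus one. With full rank and nondegenerate Fisher information, we also recover $K$ and all parameters.

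**Key words:** Boosting; Computational complexity; Decentralized federated learning; Gaussian mixture model; Heterogeneity.

## 1. Introduction

### 1.1 Background

Hospitals often see the same disease classes in different proportions. Labels are expensive, and patient records cannot be moved. With this setting in mind, Li et al. (2024) proposed momentum network EM (MNEM) algorithms for fitting a Gaussian mixture model (GMM) without a central server. They showed that these algorithms can match the whole-sample estimator.

Their guarantees are local. The initial value must already be close to that estimator, and the EM map must contract, which is arranged through separation or partial labels. Heterogeneity enters the bounds as an error term. This leaves a basic question: can a network learn a poorly separated GMM efficiently, with no labels and no initial value?

For the pooled sample, known lower bounds point to a negative answer. However, pooling discards the site from which each observation came. We show that this information changes the computational complexity of the problem.

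### 1.2 Related Work

One line of research concerns a single sample. General GMMs are learnable in polynomial time for fixed $K$ (Belkin and Sinha, 2010; Moitra and Valiant, 2010; Bakshi et al., 2022). The exponent grows with $K$, also in the recent density estimator of arXiv:2612.38154. Polynomial dependence on $K$ is known under further structure, such as randomly perturbed parameters (Ge et al., 2015) or separated spherical components (Liu and Li, 2022). In general it is ruled out for statistical query algorithms (Diakonikolas et al., 2017), and for all algorithms under lattice assumptions (Bruna et al., 2021).

A second line uses several mixtures with common components. The closest work is Lee et al. (2013), who argued that such samples should not be pooled. They reduce the dimension using the site means, and they cluster components with disjoint supports given a classification oracle. Dennis et al. (2021) use heterogeneity to weaken separation conditions in federated clustering. Katz-Samuels et al. (2019) and Fan et al. (2026) study nonparametric demixing. To our knowledge, no earlier algorithm in this setting is polynomial in both $p$ and $K$ for overlapping Gaussians with general covariances.

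Our method borrows several tools. The boosting step is a form of low-degree multicalibration (Hébert-Johnson et al., 2018; Gopalan et al., 2022). Estimating a density ratio by classification, through intermediate distributions, follows Gutmann and Hyvärinen (2010) and Rhodes et al. (2020). Our intermediate distributions resemble the hybrids of Yao (1982). Merging components at a gap between scales is from Moitra and Valiant (2010), and isolating them by differential operators is from Liu and Moitra (2021). The final eigenvector step is in the style of Anandkumar et al. (2012).

### 1.3 Our Contributions

Our first contribution is the sequential network boosting (SNB) algorithm. We define a sparsity index $s$ of the site proportions. It equals one for well-conditioned proportions and $K$ for identical sites. SNB learns all site densities in polynomial time, with a degree depending on $s$ alone. The main new idea is that a calibrated classifier inherits every low-degree linear relation satisfied by the true posterior, even when the coefficients are unknown. We design a classification problem whose relations determine the density.

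Our second contribution concerns parameters. Under full rank and a nondegeneracy condition implied by EM contraction, we recover $K$ and all parameters in polynomial time. This supplies the initial value and the order that MNEM takes as given.

Section 2 describes the model and the limits of pooling. Section 3 presents the algorithm and its theory, and Section 4 concludes. The proofs are in the Appendices.

## 2. The Model and the Limits of Pooling

### 2.1 GMM with Heterogeneous Sites

Let $\phi_k$ be the $N(\mu_k,\Sigma_k)$ density on $\mathbb R^p$. Site $m$ holds independent observations from
$$f_m=\sum_{k=1}^K\pi_{mk}\phi_k,\qquad 1\le m\le M.$$
The components and the matrix $\Pi=(\pi_{mk})$ are unknown. The sites communicate over a strongly connected directed network. We impose two conditions, with $B,H\ge1$.

**(C1)** For every $k$, $\|\mu_k\|\le B$ and $B^{-1}I\preceq\Sigma_k\preceq BI$.

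**(C2)** There are matrices $U\in\mathbb R^{M\times R}$ and $V\in\mathbb R^{R\times M}$, with $R\le H$ and entries bounded by $H$ in absolute value, such that $UV\Pi=\Pi$ and every row of $V\Pi$ has at most $s$ nonzero entries.

Condition (C2) says that the span of the site densities is generated by signed mixtures of at most $s$ Gaussians. The matrices $U$ and $V$ are unknown, and every site may contain all $K$ components.

Write $\alpha_k=M^{-1}\sum_m\pi_{mk}>0$, and let $A=(\pi_{mk}/(M\alpha_k))$ be $\Pi$ with normalized columns. Three cases illustrate the condition.

1. *Full rank.* If the $K$th singular value satisfies $\sigma_K(A)\ge\gamma$, take $U=A$ and $V=A^+$, the pseudoinverse. Then $s=1$ and $H=M/\gamma$, however small the $\alpha_k$ are.
2. *Rank deficiency $j$.* Suppose that deleting $j$ columns leaves a matrix $A_1$ with $\sigma_{K-j}(A_1)\ge\gamma$. Take $U=(A_1,I)$, and let $V$ stack $A_1^+$ on $I-A_1A_1^+$. Then $s=j+1$ and $H=2M/\gamma$.
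3. *Non-Gaussian classes.* Suppose that each class is a fixed mixture of at most $s$ Gaussians and that the class proportions are as in case 1. Then (C2) holds, and $K$ can be as large as $sM$.

### 2.2 The Pooled Approach

A statistical query algorithm sees only expectations of bounded functions, each up to a tolerance. Any equally weighted mixture is the pooled distribution of $K$ sites with $\Pi=\gamma I+(1-\gamma)\mathbf 1\mathbf 1^\top/K$, for which $s=1$. Yet learning such mixtures from the pooled distribution has statistical query complexity $p^{\Omega(\log K)}$ (Diakonikolas et al., 2025).

Dependence on $s$ is also unavoidable in this model. Suppose that a univariate law matches $r$ moments of $N(0,1)$ and that $p\ge(r\log p)^2$. Plant it along an unknown direction of an otherwise standard Gaussian vector. Distinguishing the result from $N(0,I)$ requires $2^{p^{\Omega(1)}}$ queries or tolerance $p^{-r/16}$ (Diakonikolas et al., 2023, Theorem 1.5, in the form quoted by Diakonikolas et al., 2025).

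Gauss–Hermite quadrature gives a non-Gaussian mixture of $s$ Gaussians of variance $1/2$ with $r=2s-1$. A single site with this planted law satisfies (C2). Hence the exponent of any statistical query algorithm must grow at least linearly in $s$.

## 3. A Sequential Network Boosting Algorithm

### 3.1 The SNB Algorithm

Fix $\epsilon\in(0,1)$ and set
$$\theta=\frac{\epsilon}{16p},\quad \Lambda=\frac{2B}{\sqrt\theta},\quad \tau=3B^2p\Lambda,\quad \Gamma_0=\frac{\Lambda\sqrt B}{\theta},\quad \Gamma=\frac{2\Lambda\Gamma_0}{\theta}.$$
Let $\varphi$ be the $N(0,\tau^2)$ density. The integers $L,D$ and the small numbers $\kappa,h,\delta$ are chosen in Appendix A.

All sites first apply a common uniformly random orthogonal transformation, which is undone at the end. The following procedure is run once for each target site $m_0$. Write $f=f_{m_0}$, and let a superscript $d$ denote the marginal of the first $d$ coordinates.

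We construct $\widehat f(x)=\prod_{d=1}^p q_d(x_d\mid x_{<d})$ one factor at a time. Each factor is supported on $[-\Lambda,\Lambda]$ and is at least $1/\Gamma$ there. At stage $d$, the factors $q_1,\dots,q_{d-1}$ are known. Take $q_d$ to be uniform provisionally, and put
$$q=\prod_{i\le d}q_i,\qquad q_{>i}=\prod_{i<i'\le d}q_{i'},\qquad \Omega=[-\Lambda,\Lambda]^d.$$

**Step 1 (local hybrids).** Let $1\le i\le d$, $0\le j\le L$ and $t=j/L$. Let $a\in\{0,1,\dots\}^i$ have $|a|=\sum_{i'}a_{i'}<s$. From its own observation $X$ and an independent $\xi\sim N(0,1)$, site $m$ forms
$$\big(X_1,\dots,X_{i-1},\ tX_i+\tau\sqrt{1-t^2}\,\xi\big)-ha.$$
It completes this vector by sampling from $q_{i+1},\dots,q_d$. The result has density
$$g_{i,j,m,a}(x)=\sum_k\pi_{mk}\,\phi_k^{i,j}(x_{\le i}+ha)\,q_{>i}(x),\tag{1}$$
where $\phi_k^{i,j}$ is the Gaussian density of the unshifted vector when $X\sim\phi_k$.

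Let $\mathcal I$ consist of these indices and an index $0$, with $g_0=q$. Put $\kappa_0=1$ and $\kappa_\iota=\kappa\le1/|\mathcal I|$ for $\iota\ne0$. Define
$$\nu=\sum_{\iota\in\mathcal I}\kappa_\iota g_\iota,\qquad u_\iota=\kappa_\iota g_\iota/\nu,\qquad \langle F,G\rangle=\int_\Omega FG\,\nu .$$
Thus $u(x)$ is the posterior distribution of the index that generated $x$, and $\int\nu\le2$.

**Step 2 (boosting).** On $\Omega$, put $\omega_i=\varphi(x_i)/q_i(x_i\mid x_{<i})\le\Gamma$. A *test* is a monomial in $x/\Lambda$ of degree at most $2D$, multiplied by $1$, $\omega_i/\Gamma$ or $(\omega_i/\Gamma)^2$ for some $i$. Tests are zero outside $\Omega$.

Start from a constant probability vector $\widehat u$. For all indices $\iota,\iota'$ and all tests $T$, use fresh data to estimate
$$\langle u_\iota-\widehat u_\iota,\,T\widehat u_{\iota'}\rangle=\kappa_\iota E_{g_\iota}(T\widehat u_{\iota'})-\sum_{\iota''}\kappa_{\iota''}E_{g_{\iota''}}(T\widehat u_\iota\widehat u_{\iota'}).\tag{2}$$
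Each expectation is estimated by an average at one site. The averages are relayed through the network, which takes fewer than $M$ rounds.

Stop if every estimate of (2) is at most $3\delta/4$ in absolute value. Otherwise, take the first violating triple and add $\pm(\delta/4)T\widehat u_{\iota'}$ to $\widehat u_\iota$, using the sign of the estimate. Project $\widehat u(x)$ onto the probability simplex in the Euclidean norm, and repeat.

**Step 3 (the next factor).** Put $\widehat\rho=\widehat u_{d,L,m_0,0}/\kappa$. Divide $[-\Lambda,\Lambda]$ into $\lceil2\Gamma_0\rceil$ equal bins, and draw one common offset uniformly within a bin width. Let $y^\sharp$ be the point at that offset in the bin containing $y$. Replace the provisional $q_d$ by the histogram
$$q_d(y\mid x_{<d})\ \propto\ \operatorname{clip}_{[\theta,\Gamma_0]}\widehat\rho(x_{<d},y^\sharp),\qquad |y|\le\Lambda .$$
This density is at least $\theta/(2\Lambda\Gamma_0)=1/\Gamma$, as required.

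### 3.2 Theoretical Properties of SNB

We count real arithmetic, elementary functions, and uniform or normal draws at unit cost.

**Theorem 1.** *For every $s\ge1$ there is a constant $c_s$ with the following property. Assume (C1) and (C2), and put $N=2pKMBH/\epsilon$. SNB uses at most $N^{c_s}$ observations, operations and communication rounds. It returns probability densities satisfying*
$$E\|\widehat f_m-f_m\|_1\le\epsilon,\qquad 1\le m\le M.$$
*Each $\widehat f_m$ can be evaluated and sampled in $N^{c_s}$ operations. The values $K,B,H$ may be replaced by upper bounds.*

The exponent does not depend on $K$, and the components may overlap arbitrarily. For the sites in Section 2.2, an inverse polynomial $\gamma$ suffices, so even slight heterogeneity gives polynomial time. SNB is a statistical query algorithm. Within that model, Section 2.2 shows that the site index cannot be discarded and that $c_s$ cannot be bounded independently of $s$.

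To see why SNB works, take $s=1$. An unknown linear combination of the sites isolates one component. Along the hybrids, this component moves from the known density $q$ to $\phi_k^d$. Each move multiplies it by a known function or by the exponential of a small quadratic.

Consequently, $u$ satisfies a linear recursion with unknown low-degree coefficients. Boosting forces $\widehat u$ to satisfy the same recursion, because a violation would provide a direction of improvement. Errors in the recursion are amplified only by likelihood ratios with polynomially bounded means. It follows that $\widehat\rho$ estimates $f^d/q$, although the algorithm never identifies a component.

### 3.3 Recovering the Parameters

Let $X$ have the pooled density $\bar f=\sum_k\alpha_k\phi_k$. Put $w_k=\alpha_k\phi_k/\bar f$, $w=(w_k)$ and $z=(1,X^\top)^\top$. Parameter recovery requires quantitative identifiability, for which we use the following condition.

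**(C3)** $\mathcal J=E\{(w\otimes z)(w\otimes z)^\top\}\succeq\lambda I$.

Up to reparametrization, this bounds the Fisher information for the weights and means. If population EM for $\bar f$ has local convergence rate $\bar L<1$, then (C3) holds with $\lambda=(1-\bar L)\min_k\alpha_k/(3B^3)$; see Appendix B.

**Theorem 2.** *Assume (C1), (C3) and $\sigma_K(A)\ge\gamma$. Given $B,\gamma,\lambda,\epsilon$, a decentralized algorithm achieves the following with probability at least $1-\epsilon$. It finds $K$ and estimates all $\alpha_k,\mu_k,\Sigma_k,\pi_{mk}$ within $\epsilon$, up to relabeling. Only sample averages leave a site. The sample size, running time and communication are polynomial in $p,M,B,1/\gamma,1/\lambda,1/\epsilon$.*

The output can therefore be placed in any fixed neighborhood of the true parameter, and hence of a consistent whole-sample estimator. This is the initial condition in Theorem 1 of Li et al. (2024).

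## 4. Concluding Remarks

Heterogeneity across sites can turn an intractable mixture problem into a polynomial one. Several limitations remain. First, our exponents are large, and for $s>1$ they are not explicit. SNB establishes tractability and is not proposed as a practical replacement for EM. Second, the cost is polynomial in $B$ rather than in $\log B$. Third, the densities in Theorem 1 are not themselves Gaussian mixtures, and Theorem 2 requires full rank. Finally, it would be valuable to decide whether $c_s=O(s)$ is attainable, which would match the lower bound.

## Appendix A. Proof of Theorem 1

### A.1 Conventions

A number is *moderate* if its absolute value is bounded by a power of $N$ depending only on $s$. We choose parameters in the order
$$L,\quad\kappa,\quad\eta,\quad\zeta,\quad(h,D),\quad\delta,$$
where $\eta$ and $\zeta$ appear only in the proof. The degree $D$ will depend only on $s$. The numbers $L,1/\kappa,1/\eta,1/\zeta,1/h,1/\delta$ will be moderate. The letter $c$ denotes constants depending only on $s$ that are **unaffected by the choices made after $\kappa$**. Write $\|F\|_\nu^2=\langle F,F\rangle$.

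We use the inequality of Carbery and Wright (2001). For a nonzero polynomial $W$ of degree at most $r$, under any log-concave probability measure,
$$P\{|W|\le\eta\,(EW^2)^{1/2}\}\le C r\,\eta^{1/r},\tag{3}$$
where $C$ is universal.

Put $\operatorname{dist}(k,l)=\|\mu_k-\mu_l\|+\|\Sigma_k-\Sigma_l\|$. After the random transformation, with probability at least $1-\theta$, all pairs satisfy
$$\operatorname{dist}(k,l)\le N^c\big(|\mu_{k,1}-\mu_{l,1}|+|\Sigma_{k,11}-\Sigma_{l,11}|\big).\tag{4}$$
Indeed, the first coordinate direction is $\xi/\|\xi\|$ for a standard Gaussian vector $\xi$. Apply (3) to $\xi^\top(\mu_k-\mu_l)$ and $\xi^\top(\Sigma_k-\Sigma_l)\xi$, and apply Markov's inequality to $\|\xi\|^2$.

In Sections A.2–A.5 we assume (4), fix a stage $d$, and condition on all earlier stages.

### A.2 Boosting Transfers Linear Relations

**Lemma 1.** *With a moderate batch size and probability at least $1-\theta$, Step 2 stops after at most $32/\delta^2$ updates, and then*
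$$|\langle u_\iota-\widehat u_\iota,T\widehat u_{\iota'}\rangle|\le\delta\quad\text{for all }\iota,\iota',T.\tag{5}$$

*Proof.* All integrands in (2) are bounded by one. By Hoeffding's inequality and a union bound, we may assume that all averages in the first $32/\delta^2+2$ iterations are accurate to $\delta/12$. Each estimate of (2) is then accurate to $\delta/4$, so stopping implies (5).

At an update, the true value of (2) has the estimated sign and magnitude at least $\delta/2$. Projection onto the simplex cannot increase the distance to $u(x)$. Hence $\sum_\iota\|\widehat u_\iota-u_\iota\|_\nu^2$ decreases by at least
$$2(\delta/4)(\delta/2)-2(\delta/4)^2=\delta^2/8.$$
Its initial value is at most $4$. ∎

We terminate Step 2 at this bound in any case. Through Section A.5 we assume (5).

**Lemma 2.** *Fix $i$. Let each $P_\iota$ be a linear combination of monomials in $x/\Lambda$ of degree at most $D$, each possibly multiplied by $\omega_i/\Gamma$. Suppose that the absolute values of all the coefficients sum to at most $C_0$. Then*
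$$\Big\|\sum_\iota P_\iota\widehat u_\iota\Big\|_\nu\le\Big\|\sum_\iota P_\iota u_\iota\Big\|_\nu+C_0\sqrt\delta .$$

*Proof.* Call the two sums $\widehat F$ and $F$. Each $P_\iota P_{\iota'}$ is a combination of tests, so (5) gives
$$\langle\widehat F-F,\widehat F\rangle=\sum_{\iota,\iota'}\langle\widehat u_\iota-u_\iota,P_\iota P_{\iota'}\widehat u_{\iota'}\rangle\le C_0^2\delta.$$
Thus $\|\widehat F\|_\nu^2\le\|F\|_\nu\|\widehat F\|_\nu+C_0^2\delta$, which proves the claim. ∎

### A.3 A Stable Chain for Each Component

List the *nodes* $0,(1,0),\dots,(1,L),(2,0),\dots,(d,L)$ as $n=0,\dots,J$. Define $G_{0,k}=q$, and $G_{n,k}=\phi_k^{i,j}q_{>i}$ for $n=(i,j)$. In particular, $G_{J,k}=\phi_k^d$. Each $\phi_k^{i,j}$ has mean of norm at most $B$ and covariance eigenvalues in $[1/B,\tau^2]$.

**Lemma 3.** *For a moderate $L$, the following hold for every $k$.*

*(a) On $\Omega$, the ratio $G_{n,k}/G_{n-1,k}$ equals $\omega_i$ if $n=(i,0)$. Otherwise it equals $\exp(\ell_{n,k})$, where $\ell_{n,k}$ is a quadratic with moderate coefficients and $|\ell_{n,k}|\le1/N$.*

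*(b) $E_q(G_{J,k}/G_{n,k})\le3\tau\sqrt B$ for every $n$.*

*Proof.* Under $\phi_k$, the conditional law of $X_i$ given $x_{<i}$ is $N(b,\sigma^2)$, where $b$ is affine in $x_{<i}$ and $1/B\le\sigma^2\le B\le\tau^2/2$. On $\Omega$,
$$|b|\le B+B^2(\sqrt p\Lambda+B)\le\tau.$$
Under $\phi_k^{i,j}$, the first $i-1$ coordinates are unchanged. The conditional law of the last is $N(tb,v_t)$, with $v_t=\sigma^2+(1-t^2)(\tau^2-\sigma^2)$.

At $t=0$ this conditional density is $\varphi$, which gives the first case of (a). Its logarithm is quadratic in $x$ with moderate coefficients. The $t$-derivative of the logarithm is bounded on $\Omega$ by a moderate $Q$ that does not depend on $L$. Taking $L=\lceil QN\rceil$ proves (a).

For $t<1$, completing the square shows that the ratio of the $N(b,\sigma^2)$ density to the $N(tb,v_t)$ density is at most
$$\frac{\sqrt{v_t}}{\sigma}\exp\Big\{\frac{(1-t)^2b^2}{2(v_t-\sigma^2)}\Big\}\le3\tau\sqrt B.$$
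For $t=1$ the ratio is one. Therefore, on $\Omega$,
$$G_{J,k}/G_{n,k}\le3\tau\sqrt B\;\phi_k^d(x_{>i}\mid x_{\le i})/q_{>i}(x).$$
The last ratio has $q$-mean at most one, as does $G_{J,k}/G_{0,k}$. ∎

Now $|\mathcal I|$ is fixed and moderate. Set $\epsilon_1=\theta^2/\Gamma_0$ and $\kappa=\epsilon_1^2/(18|\mathcal I|)$.

### A.4 Isolating the Components

Fix a row $r$ of $V$ and write
$$\psi_r=\sum_mV_{rm}f_m=\sum_{k\in\mathcal K}\lambda_k\phi_k,\qquad|\mathcal K|\le s.$$
Since $|\lambda_k|\le H\sum_m\pi_{mk}$, equation (1) and $\kappa\le1/M$ give
$$\sum_k|\lambda_k|G_{n,k}\le H\nu/\kappa\quad\text{for every }n.\tag{6}$$

**Lemma 4.** *Let $\zeta\le1/N$ have moderate reciprocal. There is a step $h$ with moderate reciprocal, not depending on the unknown parameters, for which the following holds. There are a set $\mathcal K'\subseteq\mathcal K$ and numbers $\lambda'_k$ such that the functions $y_{n,k}=\lambda_k'G_{n,k}/\nu$, $k\in\mathcal K'$, satisfy on $\Omega$:*

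*(a) $|\lambda'_k|\le MH$, $\ |y_{n,k}|\le2H/\kappa$, and $\ |\psi_r^d/\nu-\sum_{k\in\mathcal K'}y_{J,k}|\le\zeta$;*

*(b) $|\sum_\iota P_{n,k,\iota}u_\iota-W_ny_{n,k}|\le\zeta$ for some polynomials $P_{n,k,\iota}$ and $W_n$ of degree at most $s^2$ with moderate coefficients, where $\sup_\Omega|W_n|=1$.*

*At node $0$, we can take $W_0=1$ and $P_{0,k,\iota}=\lambda_k'1\{\iota=0\}$.*

*Proof.* If $\mathcal K$ is empty, take $W_n=1$. Otherwise we proceed in three steps.

*Merging.* For a constant $c_1\ge1$ fixed below, set $\Delta_0=\zeta/2$, $\Delta_{e+1}=\Delta_e^{2c_1+1}$ and $h=\Delta_{s^2+1}$. One of the intervals $(\Delta_{e+1},\Delta_e]$, $0\le e\le s^2$, contains no distance between members of $\mathcal K$. Call it $(\Delta',\Delta]$.

Since $2\Delta'\le\Delta$, having distance at most $\Delta'$ is an equivalence relation. Let $\mathcal K'$ contain one representative of each class, and let $\lambda_k'$ be the sum of the coefficients in that class. Distinct representatives are more than $\Delta$ apart.

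At nodes $0$ and $(1,0)$, the function $G_{n,k}$ equals $g_0$ and $g_{1,0,1,0}$ respectively. There (b) holds exactly with $W_n=1$. Fix any other node $n=(i,j)$.

*A Wronskian.* Apply (4) to the first coordinate, losing at most a factor $L^2$ when $i=1$. It shows that the parameters of the Gaussians $\phi_k^{i,j}$, $k\in\mathcal K'$, are pairwise at least $\Delta/N^c$ apart. The map $(\Sigma^{-1},\Sigma^{-1}\mu)\mapsto(\Sigma,\mu)$ is $N^c$-Lipschitz on the relevant range. Hence the coefficients of the affine maps $\nabla\log\phi_k^{i,j}$ are also pairwise $\Delta/N^c$ apart.

Apply (3) to a uniformly random pair $x^0,v\in[-1,1]^i$, and then shrink $v$ by a factor $N^c$. We obtain $x^0$ and $v$, with $\|v\|\le1$, such that
$$\phi_k^{i,j}(x^0+yv)=\phi_k^{i,j}(x^0)\exp(\beta_ky+\beta_k'y^2),$$
where $|\beta_k|,|\beta_k'|\le1$ and $|\beta_k-\beta_l|\ge\Delta/N^c$ for $k\ne l$.

Write $\partial_v^o\phi_k^{i,j}=\mathsf H_{ok}\phi_k^{i,j}$ for $0\le o<|\mathcal K'|$. Each $\mathsf H_{ok}$ is a polynomial of degree at most $o$ with coefficients bounded by $N^c$. Let $W=\det\mathsf H$.

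On the line $x^0+yv$, $W$ is the Wronskian of the functions $\exp(\beta_ky+\beta_k'y^2)$ divided by their product. This is a universal polynomial in $(\beta,\beta',y)$. If the $\beta_k$ are distinct, these analytic functions have distinct growth rates as $y\to\infty$. They are then linearly independent, so their Wronskian is not identically zero.

Thus $F_1=\int_{-1}^1W(x^0+yv)^2dy$ vanishes only where $F_2=\prod_{k<l}(\beta_k-\beta_l)$ does. For two such polynomials on a compact cube, the Łojasiewicz inequality gives $|F_2|^c\le c|F_1|$ (Bochnak et al., 1998, Corollary 2.6.7). The polynomials depend only on $|\mathcal K'|$, so the constants depend only on $s$. Since $\Lambda\ge2$, we conclude that
$$\sup_\Omega|W|\ge(\Delta/N)^c.\tag{7}$$

*Cramer's rule.* For $k\in\mathcal K'$,
$$W\lambda_k'\phi_k^{i,j}=\sum_o(\operatorname{adj}\mathsf H)_{ko}\ \partial_v^o\sum_{l\in\mathcal K'}\lambda_l'\phi_l^{i,j}.\tag{8}$$
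Replace the inner sum by $\sum_{l\in\mathcal K}\lambda_l\phi_l^{i,j}$. Then expand $\partial_v^o$ in partial derivatives, and replace each by its forward difference with step $h$.

Near $\Omega$, the log-densities and their spatial derivatives are $N^c$-Lipschitz in both $x$ and the parameters. Provided $\Delta',h\le N^{-c}$, the two replacements therefore change (8) by at most
$$N^c(\Delta'+h)\sum_{l\in\mathcal K}|\lambda_l|\phi_l^{i,j}.$$

Multiply by $q_{>i}/(\nu\sup_\Omega|W|)$ and put $W_n=W/\sup_\Omega|W|$. By (1),
$$\sum_{l\in\mathcal K}\lambda_l\phi_l^{i,j}(x_{\le i}+ha)\,q_{>i}/\nu=\kappa^{-1}\sum_mV_{rm}u_{i,j,m,a}.$$
So the right side of (8) becomes $\sum_\iota P_{n,k,\iota}u_\iota$, with moderate coefficients.

By (6) and (7), the error is at most $(N/\Delta)^{c_1}(\Delta'+h)$, for a constant $c_1$ that does not depend on $\Delta,\Delta',h$. This fixes $c_1$, which we enlarge to ensure the proviso above. Since $\Delta\le1/N$ and $h\le\Delta'=\Delta^{2c_1+1}$, the error is at most $2\Delta\le\zeta$. This proves (b).

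Within a class, the densities $\phi_l^{i,j}$ have ratios $1\pm N^c\Delta'$ on $\Omega$. Together with (6), this gives (a) when $c_1$ is large enough. ∎

### A.5 Accuracy of the Density Ratio

On $\Omega$, put $\rho=f^d/q$ and $\bar q=\min\{q,\ f^{d-1}/(2\Lambda)\}$, with $f^0=1$.

**Lemma 5.** *The remaining parameters can be chosen so that $\int_\Omega\min(1,|\widehat\rho-\rho|)\,\bar q\le\epsilon_1$.*

*Proof.* *Transferring the recursion.* Let $E_{n,k}=\omega_i$ if $n=(i,0)$. Otherwise let $E_{n,k}$ be a Taylor polynomial of the exponential, evaluated at $\ell_{n,k}$. Since $|\ell_{n,k}|\le1/N$ and $1/\zeta$ is moderate, a degree depending only on $s$ ensures
$$|E_{n,k}G_{n-1,k}/G_{n,k}-1|\le\zeta\quad\text{on }\Omega.\tag{9}$$
In both cases $|E_{n,k}|\le\Gamma$.

Fix a row $r$, and put $Y_{n,k}=\sum_\iota P_{n,k,\iota}u_\iota$. Lemma 4 and (9) give, on $\Omega$,
$$|W_{n-1}Y_{n,k}-W_nE_{n,k}Y_{n-1,k}|\le N^c\zeta,\qquad \Big|W_J\psi_r^d/\nu-\sum_{k\in\mathcal K'}Y_{J,k}\Big|\le(s+1)\zeta.$$
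Also, (C2) gives $f^d/\nu=\sum_rU_{m_0r}\psi_r^d/\nu$. Since $f_m^d/\nu=u_{d,L,m,0}/\kappa$, all three relations are linear in $u$. Their multipliers have bounded degree and moderate coefficients.

Choose $D$ to cover these degrees. Then choose $\delta\le\kappa$ so that $C_0\sqrt\delta\le\zeta$ in each application of Lemma 2. Define
$$\widehat y_{n,k}=W_n^{-1}\sum_\iota P_{n,k,\iota}\widehat u_\iota,\qquad \widehat\psi_r=\kappa^{-1}\sum_mV_{rm}\widehat u_{d,L,m,0}.$$
By Lemma 2, each of the following functions has $\|\cdot\|_\nu$-norm at most $N^c\zeta$:
$$W_{n-1}W_n(\widehat y_{n,k}-E_{n,k}\widehat y_{n-1,k}),\qquad W_J\Big(\widehat\psi_r-\sum_{k\in\mathcal K'}\widehat y_{J,k}\Big),\qquad \widehat\rho-\sum_rU_{m_0r}\widehat\psi_r.\tag{10}$$

*A good set.* Let $\mathcal G\subseteq\Omega$ be the set on which, for all $r,n,k$:

1. each function in (10) is at most $N^c\zeta/\eta$ in absolute value;
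2. $G_{J,k}/G_{n,k}\le1/\eta$ and $\nu/q\le1/\eta$;
3. $|W_n|\ge\eta$.

Since $\bar q\le q\le\nu$, Markov's inequality and Lemma 3(b) control the first two requirements.

For the third, $\bar q$ is dominated by a mixture of the log-concave laws $\phi_k^{d-1}\otimes\mathrm{Unif}[-\Lambda,\Lambda]$. For each such law, expand $W_n$ in orthonormal Hermite–Legendre polynomials. There are at most $N^c$ of them, each bounded by $N^c$ on $\Omega$. Because $\sup_\Omega|W_n|=1$, this gives $EW_n^2\ge N^{-c}$, and (3) applies.

A union bound shows that $\Omega\setminus\mathcal G$ has $\bar q$-mass at most $N^c\eta^{1/s^2}$. Choose $\eta$ to make this at most $\epsilon_1/3$.

*Solving the recursion.* On $\mathcal G$, the residuals $e_{n,k}=\widehat y_{n,k}-E_{n,k}\widehat y_{n-1,k}$ are bounded by $N^c\zeta/\eta^3$. Moreover,
$$\widehat y_{J,k}=\lambda'_k\widehat u_0\prod_{n=1}^JE_{n,k}+\sum_{n=1}^Je_{n,k}\prod_{n'>n}E_{n',k}.$$
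If $J\zeta\le1$, then (9) gives $\prod_{n'>n}E_{n',k}=(1\pm2J\zeta)\,G_{J,k}/G_{n,k}$. Hence
$$|\widehat y_{J,k}-\widehat u_0\lambda_k'\phi_k^d/q|\le N^c\zeta/\eta^4.$$
Sum over $k$, using Lemma 4(a) and $\nu/q\le1/\eta$. Then use the last two functions in (10). This yields
$$|\widehat\rho-\widehat u_0\rho|\le N^c\zeta/\eta^4\quad\text{on }\mathcal G.$$
Choose $\zeta\le\min(1/J,1/N)$ to make this at most $\epsilon_1/3$.

*Normalization.* Sum (5) over $\iota'$, with $\iota=0$ and $T=1_\Omega$. This gives
$$E_q(1-\widehat u_0)\le\int_\Omega(1-u_0)\nu+|\mathcal I|\delta\le2|\mathcal I|\kappa=\epsilon_1^2/9.$$
Since $E_q\rho\le1$, the Cauchy–Schwarz inequality gives
$$E_q\min\{1,(1-\widehat u_0)\rho\}\le E_q\sqrt{(1-\widehat u_0)\rho}\le\epsilon_1/3.$$
Adding the three contributions proves the lemma. ∎

### A.6 Completion of the Proof

Let $\widehat f^{\,d}=q_1\cdots q_d$, with the final factors. Splitting off the common part of the two prefix densities gives
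$$\|\widehat f^{\,d}-f^d\|_1\le\|\widehat f^{\,d-1}-f^{d-1}\|_1+\int\min(\widehat f^{\,d-1},f^{d-1})\,\|q_d(\cdot\mid x_{<d})-f(\cdot\mid x_{<d})\|_1\,dx_{<d}.\tag{11}$$
Earlier errors are therefore not amplified, and it remains to bound the integral.

Put $\rho_0=f^{d-1}/\widehat f^{\,d-1}$. Prefixes with $\rho_0\notin[\theta,1/\theta]$ have weight at most $2\theta$, so they contribute at most $4\theta$.

Consider any other prefix. The density $f(\cdot\mid x_{<d})$ is a mixture of Gaussians with variances at least $1/B$. It is bounded by $\sqrt B/2$, and its derivative has $L^1$ norm at most $\sqrt B$. Thus $\rho=2\Lambda\rho_0f(x_d\mid x_{<d})\le\Gamma_0$, and
$$|\operatorname{clip}\widehat\rho-\rho|\le\theta+\Gamma_0\min(1,|\widehat\rho-\rho|).$$

For nonnegative functions $F$ and $G$ with positive integrals, $\|F/\!\int\! F-G/\!\int\! G\|_1\le2\|F-G\|_1/\!\int\! G$. Apply this to the unnormalized histogram divided by $2\Lambda$, and to $G=\rho_0f(\cdot\mid x_{<d})$. The bins have width at most $\theta/\sqrt B$. Averaged over the offset, the conditional $L^1$ error is therefore at most
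$$2P(|X_d|>\Lambda\mid x_{<d})+2\theta+\frac{2\theta}{\rho_0}+\frac{2\Gamma_0}{\theta}\int_{-\Lambda}^{\Lambda}\min(1,|\widehat\rho-\rho|)\,\frac{dx_d}{2\Lambda}.$$

Integrated against $\min(\widehat f^{\,d-1},f^{d-1})$, each term is at most $2\theta$. For the first, use $EX_d^2\le2B^2$. For the third, use $f^{d-1}/\rho_0=\widehat f^{\,d-1}$. For the fourth, use Lemma 5 and $\epsilon_1=\theta^2/\Gamma_0$.

Allowing for the failure event in Lemma 1, the integral in (11) has expectation at most $14\theta$. Sum over $d$ and allow for the failure of (4). We obtain
$$E\|\widehat f-f\|_1\le14p\theta+2\theta\le\epsilon.$$

Finally, consider the cost. The numbers of indices, tests, updates, bins and observations are all moderate. A fitted $\widehat u$ is stored as its list of updates and evaluated by replaying them.

To compute $q_i(\cdot\mid x_{<i})$, replay stage $i$ once per bin. This needs $\omega_1,\dots,\omega_{i-1}$ only at the same prefix $x_{<i}$, together with the explicit provisional $\omega_i$. All factors can thus be evaluated or sampled in one left-to-right pass of moderate cost. ∎

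## Appendix B. Proof of Theorem 2

Here *moderate* means bounded by a fixed power of $2pMB/(\gamma\lambda\epsilon)$. Note that $K\le M$ and $\alpha_k\ge Ew_k^2\ge\lambda$. Let $S$ be a uniformly chosen site and $X\sim f_S$. The posterior distribution of $S$ given $X$ is $\chi=Aw$.

*Step 1: test functions.* Run SNB with $s=1$. Put $\widehat\chi=(\widehat f_m)_m/\sum_m\widehat f_m$, interpreted as zero where the denominator vanishes. Then
$$\int\|\widehat\chi-\chi\|_1\bar f\le2M^{-1}\sum_m\|\widehat f_m-f_m\|_1.$$
The function $F=\widehat\chi\otimes z$ has moderate supremum norm, because the fitted densities are supported in a ball of moderate radius.

Condition on the fit, and let $\Psi=E\{(w\otimes z)F^\top\}$. Then
$$\|\Psi-\mathcal J(A\otimes I)^\top\|\le E\{\|z\|^2\|\widehat\chi-\chi\|\}.$$
By Theorem 1 and the Markov and Cauchy–Schwarz inequalities, moderate cost makes this at most $\lambda\gamma/2$ with probability $1-\epsilon/3$. Then $\Psi$ has full row rank, with singular values at least $\lambda\gamma/2$. Consequently, with $e_S$ the $S$th unit vector,
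$$\mathbf G=E\{(e_S\otimes z)F^\top\}=(A\otimes I)\Psi$$
has rank $K(p+1)$, and its nonzero singular values are at least $\lambda\gamma^2/2$.

*Step 2: an eigenvalue problem.* Put $\Theta_k=(-\Sigma_k^{-1}\mu_k,\ \Sigma_k^{-1})$, so that $-\nabla\phi_k=\Theta_kz\,\phi_k$. Draw independent standard Gaussian vectors $v\in\mathbb R^p$ and $y\in\mathbb R^{p+1}$. Let $\mathbf D$ have $m$th row $-M^{-1}\int(\partial_vf_m)F^\top$. Then $\mathbf D=A\operatorname{blockdiag}(v^\top\Theta_k)\Psi$. Since $\mathbf G^+=\Psi^+(A^+\otimes I)$,
$$\mathbf T:=\mathbf D\mathbf G^+(I_M\otimes y)=A\operatorname{diag}(v^\top\Theta_ky)A^+.$$

*Step 3: eigenvalue gaps.* Apply (C3) to the function $\alpha_lw_k-\alpha_kw_l$. Using $\bar f\ge\min(\alpha_k,\alpha_l)|\phi_k-\phi_l|$, we get
$$\lambda(\alpha_k^2+\alpha_l^2)\le\frac{\alpha_k^2\alpha_l^2}{\min(\alpha_k,\alpha_l)}\|\phi_k-\phi_l\|_1.$$
Hence $\|\phi_k-\phi_l\|_1\ge\lambda$. Pinsker's inequality and the Gaussian logarithmic Sobolev inequality now give
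$$\lambda^2\le B\,E_{\phi_k}\|(\Theta_k-\Theta_l)z\|^2\le3pB^3\|\Theta_k-\Theta_l\|^2.$$
Also $\|\Theta_k\|\ge1/B$. By (3) and Markov's inequality, with probability $1-\epsilon/3$, the norms of $v$ and $y$ are moderate and the numbers $0,v^\top\Theta_1y,\dots,v^\top\Theta_Ky$ are at least $\Delta$ apart, with $1/\Delta$ moderate.

The spectral projectors of the nonzero eigenvalues are $\mathbf P_k=A_{\cdot k}c_k^\top$, where $c_k^\top$ is row $k$ of $A^+$. Here $1\le\|c_k\|\le1/\gamma$. The columns of $A$ sum to one, so
$$c_k^\top=\mathbf 1^\top\mathbf P_k,\qquad A_{\cdot k}=\mathbf P_kc_k/\|c_k\|^2,\qquad \alpha_k\phi_k=M^{-1}\sum_mc_{km}f_m.\tag{12}$$

*Step 4: estimation.* Local averages estimate $\mathbf G$. To estimate row $m$ of $\mathbf D$, site $m$ averages $\{F(X+hv)-F(X)\}/(Mh)$ for a small $h$. Since $\|\partial_v^2f_m\|_1\le2B\|v\|^2$, the bias is at most $hB\|v\|^2\sup\|F\|$. Thus moderate cost gives any prescribed inverse moderate accuracy for $\mathbf G$, $\mathbf D$ and the first two site moments, with probability $1-\epsilon/3$.

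Truncating the estimated singular values of $\mathbf G$ at $\lambda\gamma^2/4$ reveals its rank, and hence $K$. For matrices of equal rank,
$$\|\widehat{\mathbf G}^+-\mathbf G^+\|\le2\|\widehat{\mathbf G}^+\|\,\|\mathbf G^+\|\,\|\widehat{\mathbf G}-\mathbf G\|$$
(Wedin, 1973). So $\mathbf T$ is estimated with only a moderate loss of accuracy.

At distance at least $\Delta/3$ from zero and from the eigenvalues, the resolvent of $\mathbf T$ has norm at most $3(K+1)/(\gamma\Delta)$. By the resolvent identity and the contour formula, the spectral projectors of the $K$ estimated eigenvalues of largest modulus approximate the $\mathbf P_k$, again with moderate loss.

Finally, integrate the last identity in (12) against $1$, $x$ and $xx^\top$, and use $\alpha_k\ge\lambda$. This recovers $\alpha_k,\mu_k,\Sigma_k$, and then $\pi_{mk}=M\alpha_kA_{mk}$. ∎

*Relation to EM.* The local rate $\bar L$ is the largest fraction of missing information (Dempster et al., 1977). Let $Y$ be the latent class. Then $E\{E(\ell\mid X)^2\}\ge(1-\bar L)E\ell^2$ whenever $\ell(X,Y)$ is a constant plus a linear combination of complete-data scores. This includes $\ell=b_Y^\top z$ for any vectors $b_1,\dots,b_K$. Under (C1), $E_{\phi_k}(b_k^\top z)^2\ge\|b_k\|^2/(3B^3)$, which gives the value of $\lambda$ stated in Section 3.3.
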